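# The Novelty Dimension: When Support Assumptions Let Features Detect Unseen Labels and Beat Good–Turing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially-observed label spaces, where a test label is novel if it is absent from an i.i.d. labeled sample of size $n$. Novelty cannot be detected without assumptions, and labels alone estimate the novel mass $\pi_{\rm nov}$ with worst-case squared error of order $1/n$. We determine which restrictions on the support of the data distribution lift these two limits, working with countably supported distributions. We introduce the *novelty dimension* $d$ of such a restriction and prove that (i) the minimax detection error lies between constant multiples of $\min(d/n,1)$ and $d\log n/n$, so it vanishes exactly when $d$ is finite, (ii) with no structural assumption, any detector with error $\varepsilon$ on half-samples yields an estimator of $\pi_{\rm nov}$ with squared error $O(\varepsilon/n+1/N)$, given $N$ unlabeled points, (iii) when the feature distribution is known, the minimax squared error for $\pi_{\rm nov}$ equals the minimax detection error divided by $n$, up to universal constants, and (iv) finite $d$ gives confidence intervals that remain valid if the restriction is false. The bounds are non-asymptotic. We make no claim of computational efficiency.

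## 1 Introduction

A classifier trained on a long-tailed population will meet labels that its training sample missed. Its operator needs to know whether a given input has such a label, and how often that happens.

Ngnie studies both questions in the CP-POL framework, which combines Conformal Prediction (CP) with Prediction-Powered Inference (PPI). That work proves that detection is impossible without structure. It then gives two sufficient conditions on a novelty score and a one-sided bound on the novel mass. This leaves open what structure is necessary, and how much unlabeled features can reveal about the novel mass.

Three lines of work bear on these questions. First, Blanchard et al. (2010), Liu et al. (2018) and Fang et al. (2022) analyze detection when the known classes are fixed and outliers come from a separate distribution. Closest to our setting, Xie et al. (2025) construct conformal $p$-values for the event that a label is new, valid under exchangeability. Second, the novel mass is the missing mass of Good (1953), whose minimax squared error from labels alone has order $1/n$ (Rajaraman et al., 2017). Third, closed-set learnability is characterized by the DS dimension (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022), with optimal realizable rates due to Pabbaraju (2026). That dimension measures the difficulty of naming a label, and it is infinite in simple problems where detection is easy. To our knowledge, no necessary and sufficient condition was known for either of our questions.

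We answer both for every assumption that restricts the support of the distribution. First, we identify the only obstruction to detection: arbitrarily many inputs that can each, independently, join an existing class or start a new one. If at most $d$ inputs can do so, error $O(d\log n/n)$ is attainable. Second, we construct a prediction-powered Good–Turing estimator, which converts any detector into an estimator of the novel mass. Third, we show that this conversion is minimax optimal up to constants when the feature distribution is known. Fourth, for finite $d$, we give coverage guarantees that do not require the assumption to be true.

The outcome is a dichotomy. If $d=\infty$, detection error stays bounded away from zero and unlimited unlabeled data cannot improve the Good–Turing rate. If $d<\infty$, detection succeeds, and $n^2$ unlabeled points reduce the squared error from order $1/n$ to $O(\log n/n^2)$.

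## 2 Setup and notation

Let $Z=(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X,\mathcal Y$ are arbitrary sets. All distributions are countably supported, which removes measurability questions. Write $Pf=\int f\,dP$. The labeled sample $D=(Z_1,\dots,Z_n)$ is i.i.d., with $n\ge2$. For a sample $S$, let $S_{-i}$ omit the $i$th example, and define

$$\nu_S(y)=\mathbf 1\{y\text{ is not a label in }S\},\qquad \pi_{\rm nov}=P\nu_D .$$

A *detector* maps a sample $S$ of any size and a point $x$ to the probability $g_S(x)$ of answering NOVEL. By averaging over orderings, we take it to be symmetric in $S$. Its *error* is $\mathbb E|g_D(X)-\nu_D(Y)|$, which counts both missed novelties and false alarms.

A *model* $\mathcal H$ is a nonempty family of nonempty sets $h\subseteq\mathcal X\times\mathcal Y$. A set of examples is *consistent* if some $h\in\mathcal H$ contains it, and $P$ *obeys* $\mathcal H$ if its support is consistent. Classes of classifiers are models, through their graphs. So is every family of distributions that is closed under arbitrary reweighting of the support. We measure misfit by

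$$\eta(P)=\inf_{h\in\mathcal H}P(Z\notin h),\qquad \rho(S)=\min_{h\in\mathcal H}\#\{i:(x_i,y_i)\notin h\}.$$

Let $R_n$ be the minimax detection error over distributions that obey $\mathcal H$. Let $M_n$ be the minimax value of $\mathbb E(\widehat\pi-\pi_{\rm nov})^2$ over the same distributions, when $\widehat\pi$ may use both $D$ and the feature marginal $P_X$.

## 3 Theoretical framework

### 3.1 Complexity measures and operational procedure

**Definition 3.1** (Novelty dimension). *Quadruples $(x_k,x_k',a_k,b_k)\in\mathcal X^2\times\mathcal Y^2$, $k=1,\dots,t$, are* shattered *if:*

- *the labels $b_1,\dots,b_t$ are distinct, and none of them equals any $a_l$;*
- *for every choice of $y_k\in\{a_k,b_k\}$, the set $\{(x_k',a_k),(x_k,y_k):k\le t\}$ is consistent.*

*The novelty dimension $d$ of $\mathcal H$ is the supremum of such $t$.*

The example $(x_k',a_k)$ witnesses that class $a_k$ exists, and $x_k$ may join that class or start its own. Points and labels $a_k$ may repeat.

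The second measure is a leave-one-out Bayes risk. Fix $x_1,\dots,x_m$ and a finitely supported prior $\mu$ on label vectors $v\in\mathcal Y^m$. Put

$$p_i=\mu(v_i\text{ is absent from }v_{-i}\mid v_{-i}),\qquad \mathcal L(\mu)=\sum_{i=1}^m\mathbb E_\mu\min(p_i,1-p_i).$$

We identify $v$ with the sample $(x_i,v_i)_{i\le m}$.

**Definition 3.2** (Leave-one-out complexity). *$\Lambda(m)$ is the supremum of $\mathcal L(\mu)$ over feature tuples of length at most $m$ and priors supported on consistent vectors.*

The next lemma is the standard duality behind one-inclusion prediction (Haussler et al., 1994; Asilis et al., 2024).

**Lemma 3.3** (Duality). *Let $\beta$ be a symmetric $[0,\infty]$-valued function of samples of size $m$. Suppose that $\mathcal L(\mu)\le\mathbb E_\mu\beta$ for all $x_1,\dots,x_m$ and all finitely supported $\mu$. Then some detector satisfies, for every sample $S$ of size $m$,*

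$$\sum_{i=1}^m\big|g_{S_{-i}}(x_i)-\nu_{S_{-i}}(y_i)\big|\le\beta(S).\tag{3.1}$$

*Proof.* Fix an ordered feature tuple. A strategy assigns a number $\sigma(i,w)\in[0,1]$ to each $i\le m$ and $w\in\mathcal Y^{m-1}$. Its loss at $v$ is

$$\sum_i\big|\sigma(i,v_{-i})-\mathbf 1\{v_i\text{ is absent from }v_{-i}\}\big|.$$

This is affine in finitely many coordinates of $\sigma$, and its smallest $\mu$-expectation is $\mathcal L(\mu)$. By the minimax theorem, any finitely many of the constraints "loss at $v$ is at most $\beta(v)$" can be met together. By Tychonoff's theorem, one strategy meets them all. Fix such a strategy for each ordered tuple and use Algorithm 1. The left side of (3.1) is then the average of these strategies' losses over the orderings of $S$. ∎

**Algorithm 1** (Leave-one-out novelty detector)

**Require:** a sample of size $m-1$, a test point $x$, and the strategies of Lemma 3.3.

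1. Arrange the $m$ feature points in uniformly random order.
2. Let $i$ be the position of $x$, and $w$ the labels at the other positions.
3. Let $\sigma$ be the strategy for this ordered tuple.
4. **Return** NOVEL with probability $\sigma(i,w)$, and KNOWN otherwise.

Take $\beta=\Lambda(m)$ on consistent samples and $\beta=\infty$ elsewhere. Exchangeability then gives a detector with

$$\text{error}\le\Lambda(k+1)/(k+1)\tag{3.2}$$

at every sample size $k\ge0$, for every $P$ that obeys $\mathcal H$.

### 3.2 Fundamental limits

**Theorem 3.4** (Lower bounds). *For every model and every $n\ge2$,*

$$R_n\ge\frac{\Lambda(n+1)}{640\,n},\qquad M_n\ge\frac{\Lambda(n+1)}{2560\,n^2},\qquad \Lambda(n+1)\ge\frac12\min\Big(d,\frac n2\Big).$$

*Proof.* Take $t=\min(d,\lfloor (n+1)/2\rfloor)$ shattered quadruples. Use the $2t$ features $x_k',x_k$, and let the labels $y_k\in\{a_k,b_k\}$ be independent and uniform. At each $x_k$ we have $p_i=1/2$, which gives the last inequality. The first two are proved in Appendix A. ∎

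### 3.3 Positive results under finite novelty dimension

The main technical result says that a hard prior always contains a large shattered family, unless it violates the model.

**Theorem 3.5** (Leave-one-out inequality). *If $d<\infty$, then for all $x_1,\dots,x_m$ and every finitely supported prior $\mu$, consistent or not,*

$$\mathcal L(\mu)\le115\,\big(\mathbb E_\mu\rho+2d\log_2m\big).$$

*In particular, $\Lambda(m)\le230\,d\log_2m$.*

The proof is in Appendix B. It runs one sweep of a Markov chain that preserves $\mu$. The starting state names in advance the one novel label that each relevant point may keep. Predicting the sweep is therefore an online problem with finitely many labels, where a counting argument applies.

Let $g^\star$ be the detector from Lemma 3.3 with $\beta=115(\rho+2d\log_2m)$.

**Theorem 3.6** (Characterization of detectability). *$R_n\to0$ if and only if $d<\infty$. In that case, for every distribution $P$, the error of $g^\star$ is at most*

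$$115\Big(\eta(P)+\frac{2d\log_2(n+1)}{n+1}\Big).$$

*If $d=\infty$, then $R_n\ge1/2560$ for all $n\ge 2$.*

*Proof.* Take expectations in (3.1) with $m=n+1$, and use $\mathbb E\rho\le m\,\eta(P)$. The lower bound follows from Theorem 3.4. ∎

Since (3.1) holds for every sample, it also gives a conformal guarantee.

**Corollary 3.7** (Coverage without the model). *Let $d<\infty$. Report the answer of $g^\star$ if*

$$115\big(\rho(D)+1+2d\log_2(n+1)\big)\le\alpha(n+1),$$

*and report both answers otherwise. For exchangeable data, the report contains the truth with probability at least $1-\alpha$.*

*Proof.* Let $S$ consist of all $n+1$ examples. If no $S_{-i}$ passes the test, there are no leave-one-out errors. If some $S_{-i}$ passes, then $\rho(S)\le\rho(S_{-i})+1$ gives $\beta(S)\le\alpha(n+1)$. Apply (3.1) and exchangeability. ∎

## 4 Prediction-Powered Inference for the novel mass

PPI adds a labeled correction to an average of predictions (Angelopoulos et al., 2023). Here the target depends on the labeled sample itself, so holding out part of that sample changes the target. We use a leave-one-out correction, and stabilize the detector in a way that preserves the target.

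### 4.1 The prediction-powered Good–Turing estimator

Let $g$ be any detector. For a sample $S$, the *half-sample* $S'$ keeps each example independently with probability $1/2$. Define

$$\widetilde g_S(x)=\psi\big(\mathbb E_{S'}\,g_{S'}(x)\big),\qquad\psi(t)=\max(2t-1,0).$$

A label that occurs $k$ times in $S$ is absent from $S'$ with probability $2^{-k}$, and $\psi(2^{-k})=\mathbf 1\{k=0\}$. Thus $\psi$ turns novelty for half-samples back into novelty for the full sample.

Given an independent unlabeled pool $\widetilde X_1,\dots,\widetilde X_N\sim P_X$, set

$$\widehat\pi=\frac1N\sum_{j=1}^N\widetilde g_D(\widetilde X_j)+\frac1n\sum_{i=1}^n\Big(\nu_{D_{-i}}(Y_i)-\widetilde g_{D_{-i}}(X_i)\Big).\tag{4.1}$$

If $P_X$ is known, replace the first term by $P\widetilde g_D$ and read $1/N$ as zero. For $g\equiv0$, (4.1) is the Good–Turing estimator.

### 4.2 Finite-sample guarantee for arbitrary detectors

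**Theorem 4.1** (Detection gives estimation). *For every $P$ and every detector $g$,*

$$\mathbb E(\widehat\pi-\pi_{\rm nov})^2\le\frac{154\,\varepsilon}{n}+\frac1{4N},\qquad\text{where }\ \varepsilon=\mathbb E\big(g_{D'}(X)-\nu_{D'}(Y)\big)^2 .$$

The proof is in Appendix C.

**Discussion.** The theorem needs no model and no stability of $g$. Since $\varepsilon\le1$, a poor detector still gives the Good–Turing rate when $N\ge n$. Any detector with $\varepsilon\to0$ improves that rate when $N/n\to\infty$.

### 4.3 Equivalence of detection and estimation

**Theorem 4.2** (Main theorem). *For every model and every $n\ge2$, with universal constants,*

$$n\,M_n\ \asymp\ R_n\ \asymp\ \frac{\Lambda(n+1)}n,\qquad\qquad \min(d,n)\ \lesssim\ \Lambda(n+1)\ \lesssim\ d\log n .$$

*Consequently:*

- *If $d=\infty$, then $R_n\asymp1$ and $M_n\asymp1/n$.*
- *If $d<\infty$, then $R_n\lesssim d\log n/n$ and $M_n\lesssim d\log n/n^2$. Moreover, for every $P$, the estimator (4.1) built from $g^\star$ satisfies*

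$$\mathbb E(\widehat\pi-\pi_{\rm nov})^2\lesssim\frac{\eta(P)}n+\frac{d\log n}{n^2}+\frac1N .$$

*Proof.* Theorem 3.4 gives all the lower bounds. Theorem 3.5 and (3.2) give the upper bounds on $\Lambda$ and $R_n$, and $\Lambda(m)\le m/2$ always holds.

The size $K$ of $D'$ is binomial, with $\mathbb E[1/(K+1)]\le2/(n+1)$. A squared error in $[0,1]$ is at most the absolute error. Hence the detector in (3.2) has $\varepsilon\le2\Lambda(n+1)/(n+1)$, and Theorem 4.1 gives $M_n\le308\,\Lambda(n+1)/n^2$.

The same calculation for $g^\star$ gives $\varepsilon\le115\big(\eta(P)+4d\log_2(n+1)/(n+1)\big)$, which proves the last claim. ∎

### 4.4 Confidence intervals

**Theorem 4.3** (Validity under misspecification). *Let $d<\infty$, build (4.1) from $g^\star$, and put $\ell=\lceil\log_2(\rho(D)+1)\rceil$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\widehat\pi-\pi_{\rm nov}|\le\frac{267\,(\ell+2)}{n}\sqrt{\frac{2^\ell+2d\log_2(n+1)}{\delta}}+\sqrt{\frac{\ln(4/\delta)}{2N}}.$$

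The proof is in Appendix D.

**Discussion.** The right side is observable. If $P$ obeys the model, then $\ell=0$ and the first term is $O(\sqrt{1+d\log n}/n)$ for fixed $\delta$. If the model is wrong, the interval widens with the observed misfit and keeps its coverage.

## 5 Examples

### 5.1 An unknown similarity rule

Let $\mathcal S$ be a class of functions $\mathcal X^2\to\{0,1\}$. Suppose that, for some $s\in\mathcal S$, two examples share a label exactly when $s(x,x')=1$. A shattered family makes $\mathcal S$ shatter the pairs $(x_k,x_k')$, so $d\le\mathrm{VC}(\mathcal S)$.

For an unknown Mahalanobis rule $(x-x')^\top A(x-x')\le1$ in $\mathbb R^p$, this gives $d=O(p^2)$. With infinitely many arbitrarily named labels, the DS dimension is infinite. Every label distribution is possible, so labels alone cannot beat squared error of order $1/n$. With features, Theorem 4.2 gives $O(p^2\log n/n^2+1/N)$.

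### 5.2 Separated classes

On the real line, with infinitely many labels, suppose classes have diameter at most $\Delta$ and lie at distance at least $\gamma>0$ from one another. If $\Delta<\gamma$, then $d=0$ by Section 5.1. If $\Delta\ge\gamma$, the points $x_k'=3k\gamma$ and $x_k=(3k+1)\gamma$ show that $d=\infty$. A positive gap between classes is therefore not sufficient for detection.

### 5.3 The upper bound cannot be replaced by $O(d)$

Theorem 2 of Brukhim et al. (2022) gives, for every $k$, a finite nonempty $F_k\subseteq\mathcal Y^k$ with two properties:

- every vector has, for each coordinate, a neighbor in $F_k$ that differs only there;
- no projection onto two coordinates contains a product of two 2-element sets.

Rename labels so that different coordinates use different ones. For each label, add a point that always carries it. Let $\mathcal H$ be the union of the resulting classes, placed on disjoint sets of points. The second property gives $d\le1$.

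Now take the uniform prior on $F_k$, and keep each added point with probability $1/2$. Given the other coordinates, each of the $k$ labels is uniform over some number $q\ge2$ of values. Hence $\mathbb E\,p_i(1-p_i)=(1-1/q)/4\ge1/8$. Some choice of kept points therefore has $\mathcal L\ge k/8$, and so $\Lambda(m)\to\infty$.

## 6 Discussion

### 6.1 Limitations and interpretations

**Scope.** Test points come from the training distribution. The characterization concerns support restrictions. Probabilistic conditions such as stochastic dominance enter only through $\varepsilon$ in Theorem 4.1.

**The logarithm.** The equivalence $nM_n\asymp R_n$ is exact up to constants, but $d$ determines these quantities only up to a factor $\log n$. Section 5.3 shows that some growing factor is necessary. We do not know its worst-case order.

**Practical use.** Algorithm 1 may be computationally infeasible, and (4.1) averages over all half-samples. The constants are large, and we report no experiments.

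### 6.2 Relation to other methods

Definition 3.1 refines the shattering of Natarajan (1989) by requiring witnesses and distinct new labels. Merging all unseen labels into one does not reduce our problem to closed-set theory. In the class of Daniely et al. (2015), $h_A$ has label $A$ on a finite set $A$ and label $0$ elsewhere. This class has $d\le1$, but merging its nonzero labels gives infinite VC dimension.

Several ingredients of our proofs are borrowed. Halving a count of shattered sets comes from Alon et al. (2021), and splitting experts after a mistake follows Auer & Long (1999). Soloff et al. (2024) showed that bagging stabilizes arbitrary algorithms. Bounding leave-one-out variance through stability is classical (Bousquet & Elisseeff, 2002), and Zrnic & Candès (2024) use cross-fitting in PPI for fixed targets. We are not aware of earlier uses of the sweep in Appendix B or of the estimator (4.1).

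### 6.3 Future research directions

It would be useful to characterize models that restrict class-conditional densities. An efficient version of $g^\star$ for Section 5.1 is also open.

### 6.4 Conclusion

Under support restrictions, detecting unseen labels and beating the Good–Turing rate with unlabeled data are possible in exactly the same cases. Both require finite novelty dimension, and nothing more.

## A Detailed proof of Theorem 3.4

Fix features $x_1,\dots,x_m$ with $m\le n+1$, and a prior $\mu$ on consistent vectors. If $m=1$ then $\mathcal L(\mu)=0$, so let $m\ge2$. Renumber so that index $m$ contributes least to $\mathcal L(\mu)$. The other indices then contribute at least half.

**A random distribution.** Draw $v\sim\mu$ and independent fair bits $\omega_1,\dots,\omega_{m-1}$. Take $2n$ equally likely cells. Cell $i<m$ carries $(x_i,v_i)$ if $\omega_i=1$, and $(x_m,v_m)$ otherwise. The remaining cells, at least $n$ in number, are *reserve cells* and carry $(x_m,v_m)$. Let $P$ be the law of the example in a random cell. It obeys $\mathcal H$.

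We reveal $\omega$, which determines $P_X$, and the cell of every draw. This can only lower the Bayes risks.

Let $\mathcal E$ be the event that the training sample hits a reserve cell. Let $\mathcal E_i$ be the event that $\mathcal E$ holds and the sample misses cell $i$. Let $B$ consist of $m$ and the indices $i<m$ that were hit and have $\omega_i=1$. The cells drawn and $\omega$ are independent of $v$. On $\mathcal E$, the sample reveals exactly $v_B$.

Put $s_i=\mathbf 1\{v_i\text{ is absent from }v_B\}$, and let $\Sigma$ be the covariance matrix of $(s_i)$ given $B$ and $v_B$. Define

$$G=\sum_{i<m}\mathbb E[\mathbf 1_{\mathcal E_i}\Sigma_{ii}].$$

**Detection.** With probability $1/(4n)$, the test point falls in a given missed cell $i$ and $\omega_i=1$. On $\mathcal E_i$, its novelty indicator is then $s_i$. The Bayes error for a bit is at least its variance, so $R_n\ge G/(4n)$.

**Estimation.** On $\mathcal E$ we have $\pi_{\rm nov}=\frac1{2n}\sum_i\omega_is_i$, summed over missed cells $i<m$. Its posterior variance is $\frac1{4n^2}\sum_{i,j}\omega_i\omega_j\Sigma_{ij}$ over those cells.

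The bits of missed cells are independent of $\Sigma$, and $\mathbb E\,\omega_i\omega_j=(1+\mathbf 1\{i=j\})/4$. Since $\Sigma$ is positive semidefinite, averaging over these bits gives at least $\frac1{16n^2}\sum_i\Sigma_{ii}$. Hence $M_n\ge G/(16n^2)$.

**Bounding $G$.** For $i<m$ and $j\ne i$, we claim that

$$\Pr(\mathcal E_i,\ j\in B)\ge1/40.\tag{A.1}$$

Cell $i$ is missed with probability at least $1/2$. Given that, the first draw is a reserve cell with probability at least $1/2$. This settles $j=m$. For $j<m$, the other $n-1$ draws hit cell $j$ with probability at least $1-e^{-1/4}>1/5$, and $\omega_j=1$ with probability $1/2$. This proves (A.1).

On $\mathcal E_i$ we have $i\notin B$, so conditioning on all of $v_{-i}$ can only lower the expected variance of $s_i$. Given $B$ and $v_{-i}$, the probability that $s_i=1$ is at least $p_i$. The conditional variance is therefore at least $p_i\,\mu(v_i\text{ occurs in }v_B\mid v_{-i})$. Applying (A.1) to one occurrence of each label in $v_{-i}$ gives

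$$G\ge\frac1{40}\sum_{i<m}\mathbb E\,p_i(1-p_i)\ge\frac{\mathcal L(\mu)}{160}.$$

Take the supremum over features and priors. ∎

## B Detailed proof of Theorem 3.5

The case $m=1$ is trivial. Fix $m\ge2$ and $x_1,\dots,x_m$.

### B.1 An online game

Fix $u\in\mathcal Y^m$ and $B\subseteq[m]$. Let $A=\{u_j:j\in B\}$, and let $U$ be the set of $i\notin B$ such that $u_i$ occurs only once in $u$. Thus the labels $u_i$, $i\in U$, are distinct and lie outside $A$.

An unknown vector $v$ satisfies $v_B=u_B$, and $v_i\in A\cup\{u_i\}$ for $i\in U$. A forecaster who knows $u$ and $B$ visits $i\in U$ in increasing order. It guesses whether $v_i=u_i$ or $v_i\in A$, and then sees $v_i$.

**Lemma B.1.** *Some randomized forecaster makes at most $2\ln6\,\big(2\rho(v)+4d\log_2m\big)$ expected mistakes, for every such $v$.*

*Proof.* **The potential.** A *fork* is a triple $(i,j,a)\in U\times[m]\times A$. It has witness $(x_j,a)$ and two outcomes, $(x_i,a)$ and $(x_i,u_i)$.

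Let $T$ be a finite set of examples. A set of forks with distinct first indices is *free over $T$* if $T$, all the witnesses, and any choice of one outcome per fork form a consistent set. A free set gives a shattered family, so it has at most $d$ members.

Let $\Phi_i(T)$ count the sets that are free over $T$ and have all first indices greater than $i$. Then $\Phi_i(T)$ is nonincreasing in $i$ and in $T$. If $T$ is consistent, the empty set is free, so $\Phi_i(T)\ge1$. Also $\Phi_0(\varnothing)\le(m^3+1)^d\le m^{4d}$.

For every fork $(i,j,a)$,

$$\Phi_i\big(T\cup\{(x_j,a),(x_i,a)\}\big)+\Phi_i\big(T\cup\{(x_j,a),(x_i,u_i)\}\big)\le\Phi_{i-1}(T).\tag{B.1}$$

Indeed, each set counted on the left is counted on the right. If it is counted twice on the left, adding the fork $(i,j,a)$ gives a further set counted on the right.

**Experts.** An expert is a pair $(T,Q)$ of trusted examples and discarded indices. Order $B\cup U$ with $B$ first and then $U$ in increasing order. At round $i$, a label $a\in A$ is *available* if $v_j=a$ for some earlier index $j\notin Q$. Let $j(a)$ be the first such index.

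The expert guesses "$v_i\in A$" if some available $a$ satisfies

$$\Phi_i\big(T\cup\{(x_{j(a)},a),(x_i,a)\}\big)>\tfrac12\Phi_{i-1}(T).\tag{B.2}$$

Otherwise it guesses "$v_i=u_i$". A mistake has one of three types:

1. It guessed "$v_i\in A$" because of some $a$, but $v_i=u_i$.
2. It guessed "$v_i=u_i$", but $v_i=a$ is available.
3. It guessed "$v_i=u_i$", but $v_i\in A$ is unavailable.

After a mistake of type 1 or 2, the expert is replaced by three children. One adds $(x_{j(a)},a)$ and $(x_i,v_i)$ to $T$. One adds $i$ to $Q$, and one adds $j(a)$ to $Q$. For the first child, $\Phi_i(T_{\rm new})\le\Phi_{i-1}(T)/2$. In type 1 this follows from (B.1) and (B.2), and in type 2 from the failure of (B.2). After a mistake of type 3, the expert is replaced by one identical child.

**Aggregation.** Start with the single expert $(\varnothing,\varnothing)$, of weight $1$. Give each child one sixth of its parent's weight. At each round, follow an expert drawn with probability proportional to weight.

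If $q_i$ is the probability of a mistake at round $i$, the total weight is multiplied by at most $1-q_i/2$. The final total is therefore at most $\exp(-\frac12\sum_iq_i)$.

**A heavy lineage.** Choose $h\in\mathcal H$ attaining $\rho=\rho(v)$. After a mistake of type 1 or 2, follow the trusting child if both examples lie in $h$. Otherwise follow a child that discards an index whose example lies outside $h$.

Along this lineage $T\subseteq h$, so the potential stays at least $1$. Hence there are at most $4d\log_2m$ trusting steps. Each discarding step adds a new index outside $h$, so there are at most $\rho$ of these.

For a mistake of type 3 at $i$, consider the latest earlier index with label $v_i$. It exists because $v_i\in A$, and it lies in $Q$ because $v_i$ is unavailable. Different mistakes give different indices, so there are at most $\rho$ mistakes of type 3.

This lineage ends with weight at least $6^{-(2\rho+4d\log_2m)}$. Comparing with the total weight proves the lemma. ∎

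### B.2 The sweep

Draw $u\sim\mu$ and an independent uniformly random subset $B\subseteq[m]$. Define $A$ and $U$ as above. Starting from $u$, visit each $i\notin B$ once, in increasing order:

1. Let $w$ be the current labels at the other indices, and draw $y'$ from $\mu(v_i\in\cdot\mid v_{-i}=w)$.
2. Call the step *contested* if one of $u_i,y'$ lies in $A$ and the other is absent from $w$.
3. If the step is contested, replace $u_i$ by $y'$ with probability $1/2$.

Let $v$ be the final vector.

For fixed $B$, the set $A$ is determined by $w$, and the acceptance rule is symmetric in $u_i$ and $y'$. Each step is therefore reversible with respect to $\mu$. So every intermediate vector, and $v$ itself, has law $\mu$ and is independent of $B$.

Moreover $v_B=u_B$. For $i\in U$ we have $u_i\notin A$, so a change at $i$ must lead into $A$. Thus $v$ is a legal vector in the game of Section B.1.

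Call index $i$ *good* if $i\notin B$, $u_i$ is absent from $w$, and $y'\in A$. Given $B$ and $w$, the labels $u_i$ and $y'$ are independent draws from the same conditional law. For any label present in $w$, with probability at least $1/4$ we have $i\notin B$ and that label in $A$. Consequently,

$$\mathbb E\,\#\{\text{good indices}\}\ge\frac14\sum_i\mathbb E\,p_i(1-p_i)\ge\frac{\mathcal L(\mu)}8 .$$

Every good index lies in $U$. To see this, suppose that $i$ is good and $u_j=u_i$ for some $j\ne i$. Since $u_i$ is absent from $w$, it is not in $A$, and index $j$ must have changed earlier. But at step $j$, the label $u_j$ was outside $A$ and still present at index $i$. That step was not contested, a contradiction.

At a good index, a fresh fair coin decides between $v_i=u_i$ and $v_i\in A$. Any forecaster errs there with probability $1/2$. By Lemma B.1 and $v\sim\mu$,

$$\frac{\mathcal L(\mu)}{16}\le2\ln6\,\big(2\,\mathbb E_\mu\rho+4d\log_2m\big).$$

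Finally, $64\ln6<115$. ∎

## C Detailed proof of Theorem 4.1

We prove a slightly more general statement, which Appendix D also uses. Let $e_S(z)$ be any bounded function that is symmetric in $S$. For $z=(x,y)$, let $k$ be the number of occurrences of $y$ in $S$. Define

$$\bar e_S=\mathbb E_{S'}e_{S'},\qquad F(a,t)=\psi(a)-\psi(a-t),\qquad r_S(z)=F\big(2^{-k},\bar e_S(z)\big),$$

$$\Xi=\frac1n\sum_{i=1}^nr_{D_{-i}}(Z_i)-Pr_D .$$

We will show that

$$\mathbb E\,\Xi^2\le154\,\varepsilon/n,\qquad\text{where }\varepsilon=\mathbb E\,e_{D'}(Z)^2.\tag{C.1}$$

This implies the theorem. For $e_S(z)=\nu_S(y)-g_S(x)$, we have $r_S=\nu_S-\widetilde g_S$. Then $\widehat\pi-\pi_{\rm nov}$ is $\Xi$ plus the sampling error of the pool average. Given $D$, that error has mean zero and variance at most $1/(4N)$.

**Lemma C.1** (Stability). *Fix $S$ and $z$, and let $s=\mathbb E_{S'}e_{S'}(z)^2$. Then*

$$r_S(z)^2\le4s,\qquad\sum_j\big(r_S(z)-r_{S_{-j}}(z)\big)^2\le24s .$$

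*Proof.* Write $t=\bar e_S(z)$ and $a=2^{-k}$. Let $\sigma_j=\pm1$ indicate whether example $j$ is kept in $S'$. Then $\tau_j:=t-\bar e_{S_{-j}}(z)=\mathbb E[\sigma_je_{S'}(z)]$. Bessel's inequality gives

$$t^2+\sum_j\tau_j^2\le s.$$

The function $F$ is 2-Lipschitz in its second argument and vanishes when that argument is zero. This proves the first claim.

If $y_j\ne y$, deleting example $j$ changes $r$ by at most $2|\tau_j|$. For the $k$ indices with $y_j=y$, the change is at most $2|\tau_j|+\gamma$, where $\gamma=|F(a,t)-F(2a,t)|$.

We claim that $k\gamma^2\le12t^2$. Both $F(a,t)$ and $F(2a,t)$ lie between $0$ and $2t$, so $\gamma\le2|t|$. This settles $k\le3$. If $k\ge4$, then $\gamma=|\psi(2a-t)-\psi(a-t)|\le2a$, and $\gamma=0$ unless $|t|>3/8$. In the latter case $k\gamma^2\le4k\,4^{-k}\le1/16\le t^2$.

The sum of squared changes is thus at most $8\sum_j\tau_j^2+24t^2\le24s$. ∎

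**Proof of (C.1).** Write

$$\Xi=\frac1n\sum_iW_i+\frac1n\sum_iP(r_{D_{-i}}-r_D),\qquad W_i=r_{D_{-i}}(Z_i)-Pr_{D_{-i}}.$$

By Jensen's inequality and Lemma C.1, the second term has second moment at most $24\varepsilon/n$.

For the first term, note that a half-sample of $D_{-i}$ is a half-sample of $D$ conditioned on an event of probability $1/2$. The analogue of $\varepsilon$ for $D_{-i}$ is therefore at most $2\varepsilon$. Lemma C.1 gives $\mathbb EW_i^2\le8\varepsilon$.

For $j\ne i$, define $W_i^j$ like $W_i$, with $Z_j$ also deleted. Given $D_{-j}$, the variable $W_i^j$ is fixed, while $W_j$ and $W_j^i$ have mean zero. The same holds with $i$ and $j$ exchanged. Hence

$$\mathbb EW_iW_j=\mathbb E(W_i-W_i^j)(W_j-W_j^i)\le\tfrac12\mathbb E(W_i-W_i^j)^2+\tfrac12\mathbb E(W_j-W_j^i)^2 .$$

Centering does not increase second moments, so Lemma C.1 gives $\sum_{j\ne i}\mathbb E(W_i-W_i^j)^2\le48\varepsilon$. Therefore $\mathbb E(\frac1n\sum_iW_i)^2\le56\varepsilon/n$.

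Minkowski's inequality and $(\sqrt{56}+\sqrt{24})^2<154$ finish the proof. ∎

## D Detailed proof of Theorem 4.3

Let $e_S=\nu_S-g_S^\star$, and define $\Xi$ as in Appendix C. For each integer $l\ge0$, put

$$e_S^{\,l}=e_S\,\mathbf 1\{\rho(S)<2^l\},\qquad c_l=2^l+2d\log_2(n+1),$$

and let $\Xi_l$ be the statistic built from $e^{\,l}$.

Consider a sample $S$ of size $k+1\le n+1$. If $\rho(S_{-i})<2^l$ for some $i$, then $\rho(S)\le2^l$. In all cases, (3.1) therefore gives $\sum_i|e^{\,l}_{S_{-i}}(z_i)|\le115\,c_l$.

By exchangeability and the binomial bound in the proof of Theorem 4.2, $\mathbb E\,e^{\,l}_{D'}(Z)^2\le230\,c_l/n$. Then (C.1) gives

$$\mathbb E\,\Xi_l^2\le35420\,c_l/n^2 .$$

Apply Markov's inequality at level $\delta/\big(2(l+1)(l+2)\big)$ for each $l$. These levels sum to $\delta/2$. So with probability at least $1-\delta/2$, simultaneously for all $l$,

$$|\Xi_l|\le\frac{267\,(l+2)}n\sqrt{c_l/\delta}.$$

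Every subsample $S$ of $D$ has $\rho(S)\le\rho(D)<2^\ell$, so $\Xi=\Xi_\ell$. Hoeffding's inequality bounds the sampling error of the pool average by $\sqrt{\ln(4/\delta)/(2N)}$, with probability at least $1-\delta/2$. A union bound completes the proof. ∎
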